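\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\ensuremath{\mathrm{E}}}

\begin{document}

\title{Time bounds for locally adaptive alphabetic prefix-free coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We show that Gagie's constant-time bound for adaptive alphabetic prefix-free coding cannot be extended to compression that follows local changes in the input. For an alphabet of size $\sigma$ and words of $\log^{O (1)} \sigma$ bits, using at most $r$ more bits per character than Elias's interval bound requires $\Omega \left( \frac{\log \sigma}{r + \log \log \sigma} \right)$ amortized encoding time, even with randomization. Without the alphabetic constraint, constant time suffices for $r \in O (\log \log \sigma)$. We match the lower bound for $r = 4 \lg \lg \sigma + O (1)$ on inputs of length at least $\sigma$. On the same machines, $\Theta \left( \frac{\log \sigma}{\log \log \sigma} \right)$ worst-case time per operation is necessary and sufficient to keep an alphabetic code within $2 + o (1)$ bits of the entropy while the characters' polynomially bounded weights change.
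\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose a string $S [1..n]$ over $\{1, \ldots, \sigma\}$ arrives one character at a time and we must output a codeword for each character before the next arrives. We may change the code after every character, but it must always be prefix-free and alphabetic, meaning its codewords are sorted in the same order as the characters. Suppose also that some characters are popular for a few moments and others for much longer, and that we want a character's codeword to be short whenever it has occurred recently. How much time per character does this take?

If we care only about the entropy $H$ of the characters' distribution in the whole string, then constant time is enough. Gagie~\cite{Gag21} showed this when $\sigma \in o (n^{1 / 2} / \log n)$, using about $H + 2$ bits per character, and neither the time nor the constant 2 can be reduced in the worst case. The natural way to improve on his compression is therefore to replace $H$ by a measure that is sensitive to locality. We use the classic one due to Elias~\cite{Eli87}. Let $\Delta_i$ be the distance from $S [i]$ back to the previous occurrence of the same character, or $\sigma$ if there is none or the distance exceeds $\sigma$. The {\em interval bound} is
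\[G = \frac{1}{n} \sum_{i = 1}^n \lg \Delta_i\,,\]
where $\lg$ is the binary logarithm. By Jensen's Inequality $G \leq H + (\sigma \lg \sigma) / n$, but $G$ can be far smaller than $H$. Without the alphabetic constraint, we can use $G + O (\log \log \sigma)$ bits and constant time per character.

In Section~\ref{sec:bounds} we review what was known. In Section~\ref{sec:lower} we prove that an alphabetic encoder using $G + r$ bits and $t$ memory accesses per character, with $w$-bit words, must have
\[(t + 1) (r + \lg w) \in \Omega (\log \sigma)\,.\]
Suppose $w \in \log^{O (1)} \sigma$, as it is in Gagie's setting when $\sigma \in n^{\Omega (1)}$ and $w \in \Theta (\log n)$. Then every constant-time alphabetic encoder exceeds the interval bound by $\Omega (\log \sigma)$ bits per character on some strings, and a fixed-length code has the same guarantee up to a constant factor. In Sections~\ref{sec:algorithm} and~\ref{sec:analysis} we give an algorithm that meets the lower bound for $r = 4 \lg \lg \sigma + O (1)$, and an encoder that comes within an $O (\log \log \sigma)$ factor of it for larger $r$.

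Gagie also drew attention to a question of Bruno, De Prisco and Vaccaro~\cite{BDV25}, who asked for efficient updates of optimal alphabetic codes when the probabilities change. In Section~\ref{sec:weights} we determine the time needed for the version in which an update replaces one character's weight and the code need only be nearly optimal. It is again $\Theta (\log \sigma / \log \log \sigma)$, and the lower bound applies to exactly optimal codes as well.

Our lower bounds concern encoding; we prove none for decoding. We assume throughout that $n \geq \sigma \geq 4$ and $w \geq \lg \sigma$. Our algorithms run on a word-RAM with multiplication and division, and those that process $S$ assume $w \in \Omega (\log n)$.

\section{Previous bounds}
\label{sec:bounds}

In 1959 Gilbert and Moore~\cite{GM59} gave the construction on which most alphabetic coders rely. Given disjoint subintervals of $[0, 1)$ in the same order as the characters, it represents an interval of length $p$ by the first $\lceil \lg (1 / p) \rceil + 1$ bits of its midpoint. Every binary fraction starting with those bits lies in the interval, so the code is alphabetic and prefix-free.

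In 2004 Gagie~\cite{Gag04} made this construction adaptive, with about $H + 2$ bits and $O (H + 1)$ time per character. In 2009 Gagie and Nekrich~\cite{GN09} obtained $H + 1$ bits in constant time without the alphabetic constraint. With it, they obtained $H + 2$ bits with constant encoding time and $O (\log \log n)$ decoding time. In 2018 Golin et al.~\cite{GILMN18} gave another constant-time alphabetic encoder, using $H + O (1)$ bits. In 2021 Gagie~\cite{Gag21} made both encoding and decoding take constant time with $H + 2$ bits. For these bounds, then, the alphabetic constraint costs one bit per character and no time.

Locally adaptive coding began in the 1980s with move-to-front coding, due to Ryabko~\cite{Rya80} and to Bentley, Sleator, Tarjan and Wei~\cite{BSTW86}, and with Elias's interval coding~\cite{Eli87}. For the latter, we send a flag followed by the $\delta$-code of $\Delta_i$ if $\Delta_i < \sigma$, and by $S [i]$ itself otherwise. This takes $\lg \Delta_i + O (\log \log \sigma)$ bits. An array of last occurrences and a buffer of recent characters give constant time for encoding and decoding. A character's move-to-front rank is at most $\Delta_i$, so our lower bound also holds if we define $G$ with those ranks.

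Any search structure that identifies keys by two-way comparisons gives an alphabetic code, whose codewords are the outcomes of the comparisons. Sleator and Tarjan's~\cite{ST85} working-set theorem for splay trees thus gives $O (G + 1)$ bits and amortized time per character. In 2014 Barba and Morin~\cite{BM14} introduced working-todolists, which reduce the number of bits to $(1 + \epsilon) G + O (1)$ for any constant $\epsilon > 0$, with the same time. Our algorithm in Section~\ref{sec:algorithm} is a high-degree variant of their structure.

We know of no previous superconstant lower bound on the encoding time for these problems. Lower bounds for prefix sums~\cite{FS89} do not apply directly, since an encoder may choose any code that is short enough. Lower bounds for list labelling~\cite{BKS12} count changed labels, and an encoder can change many codewords by writing one cell. Our proof uses geometrically growing epochs, as in Fredman and Saks's~\cite{FS89} chronogram method. As in Alstrup, Husfeldt and Rauhe's~\cite{AHR98} bound for marked ancestors, each epoch need affect only a small fraction of the answers. We also borrow the ideas of publishing frequently read cells, from P\u{a}tra\c{s}cu~\cite{Pat09}, and of studying the cells that queries read when simulated on outdated memory, from Iacono and P\u{a}tra\c{s}cu~\cite{IP12}. What we add is a way to locate popular characters from the gaps between other characters' codewords, which works for any alphabetic code, and an accounting that ranks cells by how often they are read. Table~\ref{tab:bounds} compares the bounds.

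\begin{table}
\begin{center}
\caption{Amortized bounds per character without lower-order terms, when $\sigma \in n^{\Omega (1)}$, $\sigma \in o (n^{1 / 2} / \log n)$ and $w \in \Theta (\log n)$. The first two rows are not alphabetic and the rest are. The last row is a lower bound.}
\label{tab:bounds}

\bigskip

\begin{tabular}{r|ccc}
& encoding & encoding & decoding\\
source & length & time & time\\
\hline\\[-1.5ex]
GN~\cite{GN09} & $H + 1$ & $O (1)$ & $O (1)$\\
Elias~\cite{Eli87} & $G + O (\log \log \sigma)$ & $O (1)$ & $O (1)$\\[1ex]
\hline\\[-1.5ex]
Gagie~\cite{Gag21} & $H + 2$ & $O (1)$ & $O (1)$\\
ST~\cite{ST85} & $O (G + 1)$ & $O (G + 1)$ & $O (G + 1)$\\
BM~\cite{BM14} & $(1 + \epsilon) G + O (1)$ & $O (G + 1)$ & $O (G + 1)$\\[.5ex]
Theorem~\ref{thm:upper} & $G + O (\log \log \sigma)$ & $O \left( \frac{\log \sigma}{\log \log \sigma} \right)$ & $O \left( \frac{\log \sigma}{\log \log \sigma} \right)$\\[1.5ex]
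Theorem~\ref{thm:lower} & $G + r$ & $\Omega \left( \frac{\log \sigma}{r + \log \log \sigma} \right)$ & ---
\end{tabular}
\end{center}
\end{table}

\section{Lower bound}
\label{sec:lower}

We work in the cell-probe model. The memory has $2^w$ cells of $w$ bits each, it holds everything the encoder remembers between characters, and we count only reads and writes. The encoder is given for free $n$, its current position and a random string shared with the decoder. Its memory may start with any tables that do not depend on $S$. For every random string and every prefix of the input, the $\sigma$ possible next codewords must form an alphabetic prefix-free code. Until further notice, $\sigma$ is a power of 2.

Once we fix the position and the random string, the encoder's next step is a procedure that takes a character $x$, reads cells adaptively and outputs a binary string. We let the procedure remember what it has read and written during the step, so only its first read of each cell matters. We define it arbitrarily on memories it would never meet.

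Call a memory $M$ {\em valid} if the procedure's outputs on $M$ form an alphabetic prefix-free code. In that case let $\ell (x)$ be the length of $x$'s codeword and let $v (x) \in [0, 1)$ be its value as a binary fraction. Notice that
\begin{equation}
x < y \quad \mbox{implies} \quad v (y) \geq v (x) + 2^{- \ell (x)}\,.
\label{eq:order}
\end{equation}
The {\em load} of a cell is the fraction of the $\sigma$ characters for which the procedure reads it on $M$. Let $F_M (s)$ be the sum of the $s$ largest loads, and let $t (M)$ be the sum of all the loads. Thus $t (M)$ is the expected number of cells read for a uniformly random character.

Our plan is to show that giving short codewords to $m$ recently chosen random characters puts a constant total load on the cells whose ranks, in order of load, are roughly $m$. We then make this happen for many values of $m$ at once.

\paragraph{One scale.}
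Let $\rho \geq 0$ and $U \geq 1$ be integers and let $m \geq 64 w$ be a power of 2 with $2^{\rho + 7} m \leq \sigma$. Divide the alphabet into $m$ equal blocks of consecutive characters. A {\em random $m$-transversal} is a set containing one uniformly random character from each block, chosen independently. Fix a procedure and a memory $M_0$, let $A$ be a random $m$-transversal, and set
\[s = \left\lfloor \frac{m}{64 w} \right\rfloor\,, \quad N = 2^{\rho + 7} m\,, \quad \tau = 400 w\,, \quad \delta = 2^{- \rho - 13}\,.\]

A {\em sketch} consists of a set $P$ of $s$ cells, contents for those cells, and an offset $o \in \{1, \ldots, \sigma / N\}$. There are at most $2^{2 w s + w} \leq 2^{m / 16}$ sketches. Each one determines a set of suspect characters, as follows.

Let $M'$ be $M_0$ with the cells in $P$ given the sketch's contents. The {\em trial} for $x$ runs the procedure on $x$ and $M'$, but gives up rather than read more than $\tau$ cells. Let $D$ be the set of cells outside $P$ that are read in at least a $\delta / (U m)$ fraction of the $\sigma$ trials. Then $|D| \leq \tau U m / \delta$, so
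\begin{equation}
s + |D| \leq 2^{\rho + 22} w U m\,.
\label{eq:D}
\end{equation}
Say $x$ is {\em predicted} if its trial produces an output and reads no cell in $D$, and let $v' (x)$ be the value of that output.

The {\em grid points} $g_b = o + b \sigma / N$, for $0 \leq b < N$, cut the alphabet into inner pieces $[g_b, g_{b + 1})$ and two end pieces. Each piece has at most $\sigma / N$ characters. We call $g_b$ and $g_{b + 1}$ the endpoints of $[g_b, g_{b + 1})$. A piece is {\em suspect} if it is an end piece, or it has an unpredicted endpoint, or
\[v' (g_{b + 1}) - v' (g_b) \geq 2^{- \rho} / m\,.\]
Let $Q$ be the union of the suspect pieces.

Say $A$ is {\em typical} if $|A \cap Q| < m / 4$ for every sketch with $|Q| \leq \sigma / 16$. For one such sketch, $|A \cap Q|$ is a sum of independent indicators whose means sum to at most $m / 16$. Therefore $\Ex [2^{|A \cap Q|}] \leq e^{m / 16}$, and $|A \cap Q| \geq m / 4$ with probability at most $e^{m / 16}\,2^{- m / 4} \leq 2^{- m / 8}$. By a union bound, $A$ is typical with probability at least $1 - 2^{- m / 16}$.

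Now suppose $A$ is typical, and consider any valid memory $M$ such that
\begin{itemize}
\item[(a)] $t (M) \leq w$;
\item[(b)] $M$ and $M_0$ differ in at most $U m$ cells;
\item[(c)] at least $m / 2$ characters $a \in A$ have $\ell (a) \leq \lg m + \rho$.
\end{itemize}
We claim that
\begin{equation}
F_M (2^{\rho + 22} w U m) - F_M (s) \geq 1 / 400\,.
\label{eq:scale}
\end{equation}
Assume otherwise. Let $P$ be $s$ cells with the largest loads in $M$, with their contents in $M$. This determines $M'$, $D$ and the predictions; we choose the offset later. Since $D$ is disjoint from $P$, our assumption and~(\ref{eq:D}) imply that the total load of $D$ in $M$ is less than $1 / 400$.

Say $x$ is {\em spoiled} if its trial reads a cell outside $D$ in which $M$ and $M'$ differ. By (b) there are at most $U m$ such cells. None is in $P \cup D$, so each is read in less than a $\delta / (U m)$ fraction of the trials. Hence at most a $\delta$ fraction of the characters are spoiled.

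If $x$ is not spoiled, then its trial and its true execution on $M$ agree until they both read a cell in $D$ or the trial ends. So if $x$ is also predicted, then $v' (x) = v (x)$. If it is not predicted, then its true execution reads a cell in $D$ or reads more than $\tau$ cells. By (a) and Markov's Inequality, the fraction of characters that are unpredicted is at most
\[\delta + \frac{1}{400} + \frac{w}{\tau} \leq \frac{3}{400}\,.\]

The grids for the different offsets partition the alphabet. By Markov's Inequality again, we can choose an offset for which at most $9 N / 400$ grid points are unpredicted and at most $3 \delta N = 3 m / 64$ are spoiled. Then at most $3 m / 32$ inner pieces have a spoiled endpoint. Call an inner piece {\em sound} if both its endpoints are predicted and neither is spoiled. Since $v$ is increasing and takes values in $[0, 1)$, at most $2^\rho m$ sound pieces are suspect. The number of suspect pieces is therefore at most
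\[2 + \frac{18 N}{400} + \frac{3 m}{32} + 2^\rho m
\leq \frac{18 N}{400} + \frac{N}{64}
\leq \frac{N}{16}\,,\]
and so $|Q| \leq \sigma / 16$.

On the other hand, suppose $\ell (a) \leq \lg m + \rho$ and $a$ lies in a sound piece $[g_b, g_{b + 1})$. By~(\ref{eq:order}),
\[v' (g_{b + 1}) - v' (g_b) = v (g_{b + 1}) - v (g_b) \geq 2^{- \ell (a)} \geq 2^{- \rho} / m\,,\]
so that piece is suspect. Thus each character counted in (c) lies in $Q$ or in a piece with a spoiled endpoint. A piece meets at most two blocks, so it contains at most two characters of $A$. It follows that $|A \cap Q| \geq m / 2 - 3 m / 16 > m / 4$, which contradicts $A$ being typical. This proves the claim:

\begin{lemma}
\label{lem:one}
Fix a procedure and a memory $M_0$. With probability at least $1 - 2^{- m / 16}$ over a random $m$-transversal $A$, every valid memory $M$ satisfying (a), (b) and (c) satisfies~(\ref{eq:scale}).
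\end{lemma}

\paragraph{Many scales.}
Let $\beta$ be the smallest power of 2 that is at least $2^{\rho + 28} w^2 U$, and let $L = \lfloor \log_\beta \sigma \rfloor - 1$. Assume $L \geq 1$, and set $m_j = \beta^j$ and $s_j = \lfloor m_j / (64 w) \rfloor$. Lemma~\ref{lem:one} applies to $m_j$ for $1 \leq j \leq L$. Since $s_{j + 1} \geq 2^{\rho + 22} w U m_j$, its conclusion implies
\[F_M (s_{j + 1}) - F_M (s_j) \geq 1 / 400\,.\]
These differences telescope to at most $t (M)$. So $400\,t (M)$ is at least the number of scales $j$ at which the transversal is typical and (b) and (c) hold. This remains true if (a) fails, since then $t (M) > w \geq L$.

Write $z^+$ for $\max (z, 0)$. Under the hypotheses of the next lemma, consider a uniformly random scale $j$. Its transversal is atypical with probability at most $1 / 4$, and (b) fails with probability at most $1 / 4$. If (c) fails then the average of $(\ell (a) - \lg m_j)^+$ over the transversal exceeds $\rho / 2$, which also has probability at most $1 / 4$. The expected number of scales at which nothing fails is therefore at least $L / 4$, and we have the following:

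\begin{lemma}
\label{lem:many}
Consider jointly distributed random choices of a procedure, a memory $M$ that is valid for it, memories $M_1, \ldots, M_L$ and sets $A_1, \ldots, A_L$. Suppose that
\begin{itemize}
\item[(i)] for each $j$, given the procedure and $M_j$, the set $A_j$ is a random $m_j$-transversal;
\item[(ii)] for each $j$, the expected number of cells in which $M$ and $M_j$ differ is at most $U m_j / 4$;
\item[(iii)] for uniformly random $j$ and then $a \in A_j$, we have $\Ex [(\ell (a) - \lg m_j)^+] \leq \rho / 8$.
\end{itemize}
Then $\Ex [t (M)] \geq L / 1600$.
\end{lemma}

\paragraph{The input.}
Suppose an encoder uses at most $n (G + r)$ bits and $n t$ probes in expectation on every string of length $n$, where $r \geq 0$. Set
\[\rho = \lceil 8 (2 r + \lg w + 6) \rceil \quad \mbox{and} \quad U = 4 w^3\,,\]
so that $\lg \beta \in O (r + \log w)$. If $t > w$ or $L < 1$ then we already have $(t + 1) (r + \lg w) \in \Omega (\log \sigma)$, so we assume $t \leq w$ and $L \geq 1$.

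For each $j \leq L$, divide the positions into {\em $j$-epochs} of length $T_j = w^2 m_j \leq \sigma \leq n$, of which the last may be shorter. Choose an independent random $m_j$-transversal for each $j$-epoch. Given these sets, draw the characters of $S$ independently. With probability $1 / 2$ we draw $S [i]$ uniformly from the whole alphabet. Otherwise, we choose $j$ uniformly and draw $S [i]$ uniformly from the set for the $j$-epoch containing $i$.

We first bound $\Ex [G]$. Within a $j$-epoch, each position draws any given character of the set, at scale $j$, with probability $1 / (2 L m_j)$. Looking back from one such draw, the distance to the previous one in the epoch, if there is one, is at most a geometric random variable with mean $2 L m_j$. By Jensen's Inequality, the expected logarithm of that variable is at most $\lg (2 L m_j)$. At most $\sum_j \lceil n / T_j \rceil m_j \leq 2 L n / w^2$ draws are the first of their kind in their epochs, and each contributes at most $\lg \sigma$ to $n G$. Since $L \leq \lg \sigma \leq w$,
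\begin{equation}
\Ex [G] \leq \frac{\lg \sigma}{2} + \frac{1}{2 L} \sum_{j = 1}^L \lg m_j + \frac{\lg (2 L)}{2} + 2\,.
\label{eq:G}
\end{equation}

Now choose a position $i$ uniformly at random. Let $M$ be the memory just before $S [i]$ is read, and consider the procedure that encodes $S [i]$. Let $A_j$ be the set for the $j$-epoch containing $i$, and let $M_j$ be the memory just before that epoch starts. Hypothesis (i) holds because $A_j$ has no influence on earlier positions. Each $j$-epoch contains $i$ with probability at most $T_j / n$, so the expected number of probes in the one that does is at most $T_j t \leq U m_j / 4$. This gives (ii).

The draw at position $i$ is independent of $M$, given the sets. By Kraft's Inequality, the average codeword length over the whole alphabet is at least $\lg \sigma$. Hence, for uniformly random $j$ and $a \in A_j$,
\[\frac{\lg \sigma}{2} + \frac{\Ex [\ell (a)]}{2} \leq \Ex [G] + r\,.\]
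Together with~(\ref{eq:G}), this gives $\Ex [\ell (a) - \lg m_j] \leq 2 r + \lg w + 5$. We have $z^+ \leq z + 2^{- z}$ for all real $z$, and the average of $2^{\lg m_j - \ell (a)}$ over $A_j$ is at most 1, by Kraft's Inequality again. Therefore
\[\Ex [(\ell (a) - \lg m_j)^+] \leq 2 r + \lg w + 6 \leq \rho / 8\,,\]
which is (iii). Since $S [i]$ is drawn from the whole alphabet with probability $1 / 2$, Lemma~\ref{lem:many} gives
\[t \geq \frac{\Ex [t (M)]}{2} \geq \frac{L}{3200} \geq \frac{1}{3200} \left( \frac{\lg \sigma}{\lg \beta} - 2 \right)\,.\]

Finally, if $\sigma$ is not a power of 2 then we use only the first $2^{\lfloor \lg \sigma \rfloor}$ characters. This lowers $G$ by at most 1, so the argument applies with $r + 1$ in place of $r$. We have proved our main result:

\begin{theorem}
\label{thm:lower}
Let $n \geq \sigma \geq 4$, $w \geq \lg \sigma$ and $r \geq 0$. Suppose a possibly randomized algorithm for adaptive alphabetic prefix-free coding encodes every string $S [1..n]$ using at most $n (G + r)$ bits and $n t$ probes to $w$-bit cells, both in expectation. Then
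\[(t + 1) (r + \lg w) \in \Omega (\log \sigma)\,.\]
\end{theorem}

\noindent
The theorem holds for every $n \geq \sigma$. Allowing extra terms of $\sigma^{O (1)}$ bits and probes therefore does not help, once $n$ is a large enough power of $\sigma$.

\section{Algorithm}
\label{sec:algorithm}

Like Barba and Morin~\cite{BM14}, we keep nested sorted sets, insert each character into all of them, and rebuild the smaller sets periodically. To save time we make each set much larger than the one before, and we perform local deletions so that rebuilding can be rarer.

Let $\lambda$ be the smallest power of 2 that is at least $10 \lg \sigma$, let $B = \lambda^2$, and let $h$ be the smallest integer with $B^h \geq 2 \sigma$. Notice that $h \in O (\log \sigma / \log \log \sigma)$ and $\lambda \geq 10 h$. We maintain sets
\[\{1\} = X_0 \subseteq X_1 \subseteq \cdots \subseteq X_h = \{1, \ldots, \sigma\}\,.\]
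For $j < h$, the {\em run} of an element $p$ of $X_j$ consists of the elements of $X_{j + 1}$ from $p$ up to, but excluding, the next element of $X_j$ (or to the end, if there is none). Every run will have at most $B$ elements.

To encode $x$, let $p_j$ be the largest element of $X_j$ that is at most $x$. For $j = 1, 2, \ldots$ we write the index of $p_j$ in the run of $p_{j - 1}$, counting from 0, using $\lg B$ bits. We stop as soon as $p_j = \sigma$ or $p_j + 1 \in X_j$, which implies $x = p_j$. The codewords are the root-to-leaf paths in an ordered tree whose leaves are the characters in increasing order, so the code is alphabetic and prefix-free. The decoder follows the same path by selecting from each run.

The {\em marks} of $x$ are $x$ and, if $x < \sigma$, also $x + 1$. Let $R_j$ be the set of marks of the last $B^{j - 1}$ characters processed. Some elements of each $X_j$ are {\em pinned} in that set. After processing $S [i]$, we insert its marks into each of $X_1, \ldots, X_{h - 1}$ that lacks them. Then we do the following for $j = h - 1$ down to 1.
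\begin{itemize}
\item If $B^j$ divides $i$, we {\em rebuild} $X_j$. We discard it, take every $(B - \lambda)$th element of $X_{j + 1}$ starting with the first, and pin those elements. The new $X_j$ consists of them and $R_j$.
\item If $B^{j - 1}$ divides $i$ but $B^j$ does not, we {\em clean} $X_j$. We delete its unpinned elements that are not in $R_j$, one at a time. Each deletion merges two runs. If the merged run has $u > B$ elements, we insert its $(\lceil u / 2 \rceil + 1)$st element into $X_j$ and pin it.
\end{itemize}
We initialize the sets by rebuilding them all with $i = 0$.

\section{Analysis}
\label{sec:analysis}

Each $X_j$ with $j \geq 1$ contains $R_j$ after every step. The sets stay nested because $R_j \subseteq R_{j + 1}$ and because, whenever we clean or rebuild $X_{j + 1}$, we immediately rebuild $X_j, \ldots, X_1$.

For $1 \leq j < h$, the runs of $X_j$ have at most $B$ elements after a rebuild. Inserting a mark into both $X_j$ and $X_{j + 1}$ at most splits a run into two that are no longer than it was. When a deletion creates a run with more than $B$ elements, that run has at most $2 B$, and we split it into two with between $B / 2$ and $B$ each. The only remaining run is $X_1$ itself, so we must show $|X_1| \leq B$.

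Consider the time between two rebuilds of $X_j$. During it, $X_{j + 1}$ changes only by the insertion of at most $2 B^j$ marks. The pinned elements of $X_j$ divide $X_{j + 1}$ into stretches, each starting at a pinned element. Let $c = B - \lambda$ and let $\Phi$ be the sum of $(u - c)^+$ over the stretches' sizes $u$. Then $\Phi = 0$ after a rebuild, and each insertion increases $\Phi$ by at most 1.

When cleaning pins an element, it splits a stretch into two of sizes $u_1, u_2 \geq B / 2$ with $u_1 + u_2 > B$. This decreases $\Phi$ by
\[\min (u_1, c) + \min (u_2, c) - c \geq \lambda\,.\]
So cleaning pins at most $2 B^j / \lambda$ elements between rebuilds. The unpinned elements of $X_j$ are always marks of the last $2 B^{j - 1}$ characters, so there are at most $4 B^{j - 1}$ of them. If $\mu_j$ is the maximum of $|X_j| / B^j$ over time, then
\[\mu_j \leq \frac{B}{B - \lambda}\,\mu_{j + 1} + \frac{1}{B^j} + \frac{2}{\lambda} + \frac{4}{B}\,,\]
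which is at most $\mu_{j + 1} + 5 / \lambda$ when $\mu_{j + 1} \leq 1$. Since $\mu_h \leq 1 / 2$ and $\lambda \geq 10 h$, induction gives $|X_j| \leq B^j$ for all $j$, as required.

Every codeword has at most $h \lg B < \lg \sigma + 1 + \lg B$ bits. Suppose $\Delta_i < \sigma$ and let $j = \lceil \log_B \Delta_i \rceil + 1$. If $j < h$ then both marks of $S [i]$ are in $X_j$ when we encode it. So its codeword has at most $j \lg B$ bits, and this is also true if $j \geq h$. In every case, we use fewer than
\[\lg \Delta_i + 2 \lg B \leq \lg \Delta_i + 4 \lg \lg \sigma + 18\]
bits for $S [i]$.

To bound the time we use a result by P\u{a}tra\c{s}cu and Thorup~\cite{PT14}: a set of $w^{O (1)}$ integers, each fitting in a word, can be stored in linear space with insertion, deletion, rank and select in deterministic constant time. We leave $X_h$ implicit. We store every other $X_j$ as a doubly linked list of buckets of consecutive elements, each held in one of their structures. A bucket has at most $4 B$ elements and, unless it is the only one, at least $B$. When a bucket violates these bounds, we split it or combine it with a neighbour, obtaining one or two buckets with between $3 B / 2$ and $3 B$ elements. This takes $O (B)$ time, or constant amortized time per update.

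For each $j$, an array indexed by characters gives each element's bucket and says whether it is pinned. We also store the last $O (\sigma)$ characters and the last position at which each character was a mark. Initialization takes $O (\sigma h)$ time.

A run meets at most two buckets, so we can find its size, search in it and select from it in constant time. We can therefore encode or decode a character, find all of $p_1, \ldots, p_h$ and insert the marks in $O (h)$ amortized time. Cleaning $X_j$ examines the marks of the $B^{j - 1}$ characters preceding the last $B^{j - 1}$, and spends constant amortized time on each. Rebuilding $X_j$ takes $O (B^j)$ time to discard the old set, jump through $X_{j + 1}$ and fill the buckets, and $O (B^{j - 1} \log \sigma) \subseteq O (B^j)$ time to sort $R_j$. Each set thus costs constant amortized time per character. Combining this with Theorem~\ref{thm:lower}, we have the following:

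\begin{theorem}
\label{thm:upper}
For $n \geq \sigma$, there is a deterministic algorithm for adaptive alphabetic prefix-free coding that uses at most $\lg \Delta_i + 4 \lg \lg \sigma + 18$ bits for each $S [i]$ and takes $O (\log \sigma / \log \log \sigma)$ amortized time per character to encode and to decode. When $w \in \log^{O (1)} \sigma$, its encoding time is asymptotically optimal among algorithms using $G + O (\log \log \sigma)$ bits per character.
\end{theorem}

We can encode faster by spending more bits. Let $k$ be an integer with $\lg \lg \sigma \leq k \leq \lg \sigma$ and let $K = \lceil (\lg \sigma) / k \rceil$. For $1 \leq j < K$ we keep a set $Y_j$, into which we insert each character after encoding it. Every $2^{j k}$ steps we rebuild $Y_j$ from the last $2^{j k}$ characters, so $|Y_j| \leq 2^{j k + 1}$. A van Emde Boas tree~\cite{vEB77} supports updates and predecessor queries on $Y_j$ in $O (\log \log \sigma)$ time and $O (\sigma)$ space.

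We divide $Y_j$ into buckets of $O (\log^2 \sigma)$ consecutive elements, stored as before and halved when full. Itai, Konheim and Rodeh~\cite{IKR81} showed how to maintain increasing integer labels in a range of size $O (q)$, on a list that grows to at most $q$ items, in $O (\log^2 q)$ amortized time per insertion. We label the buckets this way with $q = 2^{j k + 1}$, which takes constant amortized time per character. Combining its bucket's label with its rank in the bucket gives each element of $Y_j$ a label in $\{1, \ldots, V_j\}$, for a power of two $V_j \in O (2^{j k} \log^2 \sigma)$. These labels increase with the elements. Let $Y_K$ be the whole alphabet, with each character as its own label and $V_K = 2^{\lceil \lg \sigma \rceil}$.

Let $y_j (x)$ be the label of the largest element of $Y_j$ that is at most $x$, or 0 if there is none, and let
\[\phi (x) = \frac{1}{K} \sum_{j = 1}^K \frac{y_j (x)}{V_j}\,.\]
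We encode $x$ by applying Gilbert and Moore's construction to $[\phi (x - 1), \phi (x))$, which takes $O (K \log \log \sigma)$ time. This interval has length at least $1 / (K V_j)$ whenever $x \in Y_j$. For $x = S [i]$, take the smallest $j \geq 1$ with $\Delta_i \leq 2^{j k}$. Then $x \in Y_j$ and the codeword has at most $\lg \Delta_i + k + O (\log \log \sigma)$ bits. The decoder can invert $\phi$ by binary search, although more slowly. So when $w \in \log^{O (1)} \sigma$, the trade-off in Theorem~\ref{thm:lower} is tight up to an $O (\log \log \sigma)$ factor over this whole range:

\begin{theorem}
\label{thm:tradeoff}
For $n \geq \sigma$ and $\lg \lg \sigma \leq k \leq \lg \sigma$, there is a deterministic algorithm for adaptive alphabetic prefix-free coding that uses $G + O (k)$ bits and $O \left( \frac{\log \sigma \log \log \sigma}{k} \right)$ amortized encoding time per character.
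\end{theorem}

\section{Changing probabilities}
\label{sec:weights}

Suppose now that each character $x$ has a positive integer weight $f_x$, initially 1 and always at most $\sigma^\gamma$ for a constant $\gamma \geq 1$. Let $W = \sum_x f_x$ and $p_x = f_x / W$. An update sets one weight and a query returns one character's codeword. At all times, the possible answers must form an alphabetic prefix-free code with {\em redundancy}
\[\sum_x p_x \left( \ell (x) - \lg \frac{1}{p_x} \right) \leq r\,.\]
Without the alphabetic constraint, constant time per operation suffices for $r \in O (\log \log \sigma)$. We keep an unsorted array of the characters with each value of $\lfloor \lg f_x \rfloor$, and send that value, the length of $x$'s index in its array, and the index.

Suppose each update takes at most $t_u \geq 1$ probes and each query at most $t_q$, in expectation. Let $\sigma' = 2^{\lfloor \lg \sigma \rfloor}$. We apply Lemma~\ref{lem:many} to the query procedure on the first $\sigma'$ characters, with
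\[\rho = \lceil 8 (6 r + \lg w + 8) \rceil \quad \mbox{and} \quad U = \lceil 8 t_u \rceil\,.\]
As before, we may assume $L \geq 1$. For $j = L$ down to 1, we choose a random $m_j$-transversal $A_j$ and set the weights of its characters to $\sigma' / m_j$. Let $M_j$ be the memory just before the updates for $A_j$ and let $M$ be the final memory. Hypothesis (i) is immediate, and (ii) holds because at most $2 m_j$ updates follow $M_j$.

At the end $W \leq (L + 2) \sigma' \leq 3 L \sigma'$, so $p_a \geq 1 / (3 L m_j)$ for $a \in A_j$. Since the $m_j$ grow geometrically, $\sum_{j : x \in A_j} 1 / (3 L m_j) \leq 2 p_x$ for every $x$. Using $z^+ \leq z + 2^{- z}$ and Kraft's Inequality once more,
\[\frac{1}{L} \sum_{j = 1}^L \frac{1}{m_j} \sum_{a \in A_j} \left( \ell (a) - \lg (3 L m_j) \right)^+
\leq 6 \sum_x p_x \left( \ell (x) - \lg \frac{1}{p_x} \right)^+
\leq 6 (r + 1)\,.\]
Since $\lg (3 L) \leq \lg w + 2$, this gives (iii). Therefore $t_q \geq L / 1600$, where now $\lg \beta \in O (r + \log (w t_u))$.

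For the upper bound we use the familiar high-degree tree for prefix sums, with rounded values. The characters are the leaves of a balanced tree of degree $\lceil \sqrt{\lg \sigma} \rceil$ and height $O (\log \sigma / \log \log \sigma)$. To {\em round} an integer, we increase it to the nearest one with at most $\lceil 2 \lg \lg \sigma \rceil$ significant bits. This multiplies it by at most $1 + 2 / \lg^2 \sigma$. The {\em size} $z_x$ of a leaf is its rounded weight, and the size of an internal node is the rounded sum of its children's sizes. The root's size $Z$ is then $(1 + o (1)) W$.

Each size can be described in $O (\log \log \sigma)$ bits, so each node can store the tuple of its children's sizes in $o (\log \sigma)$ bits. For each of the $\sigma^{o (1)}$ possible tuples we precompute its prefix sums, its rounded total, and a constant-time rank structure~\cite{PT14} for the prefix sums. An update then takes constant time per level.

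We give the root the interval $[0, Z)$. Each node's children receive consecutive subintervals, starting at the left end of its interval, with lengths equal to their sizes. To encode $x$, we find its interval by adding one prefix sum per level, divide by $Z$ and apply Gilbert and Moore's construction. This uses fewer than $\lg (Z / z_x) + 2 \leq \lg (1 / p_x) + 2 + o (1)$ bits. To decode, we read the next $O (\log \sigma)$ bits as a fraction, padding with 0s if necessary, multiply by $Z$ and descend with one rank query per level. This gives our last result:

\begin{theorem}
\label{thm:weights}
Any data structure that maintains an alphabetic prefix-free code with redundancy at most $r$ under weight updates, using at most $t_u \geq 1$ expected probes for each update and $t_q$ for each query, has
\[(t_q + 1) (r + \lg (w t_u)) \in \Omega (\log \sigma)\,.\]
For polynomially bounded weights, redundancy $2 + o (1)$ is achievable with $O (\sigma)$ initialization time and $O (\log \sigma / \log \log \sigma)$ worst-case time to update, encode and decode. When $w \in \log^{O (1)} \sigma$, no structure with redundancy $O (\log \log \sigma)$ is asymptotically faster in the worst case for both updates and queries.
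\end{theorem}

\noindent
An optimal alphabetic code has redundancy less than 2, by Gilbert and Moore's construction, so this lower bound applies to any answer to Bruno, De Prisco and Vaccaro's question that allows arbitrary weight changes. We leave open whether there is a similar lower bound for decoding, and whether the factor of $\log \log \sigma$ between Theorems~\ref{thm:lower} and~\ref{thm:tradeoff} can be removed.

\begin{thebibliography}{99}

\bibitem{AHR98} S. Alstrup, T. Husfeldt and T. Rauhe. Marked ancestor problems. In {\em Proc.\ FOCS}, 1998.

\bibitem{BM14} L. Barba and P. Morin. Top-down skiplists. arXiv:1407.7917, 2014.

\bibitem{BSTW86} J. L. Bentley, D. D. Sleator, R. E. Tarjan and V. K. Wei. A locally adaptive data compression scheme. {\em Communications of the ACM}, 29(4), 1986.

\bibitem{BDV25} R. Bruno, R. De Prisco and U. Vaccaro. Old and new results on alphabetic codes. arXiv:2504.05959, 2025.

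\bibitem{BKS12} J. Bul\'anek, M. Kouck\'y and M. Saks. Tight lower bounds for the online labeling problem. In {\em Proc.\ STOC}, 2012.

\bibitem{Eli87} P. Elias. Interval and recency rank source coding: Two on-line adaptive variable-length schemes. {\em IEEE Transactions on Information Theory}, 33(1), 1987.

\bibitem{vEB77} P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. {\em Information Processing Letters}, 6(3), 1977.

\bibitem{FS89} M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. In {\em Proc.\ STOC}, 1989.

\bibitem{Gag04} T. Gagie. Dynamic Shannon coding. In {\em Proc.\ ESA}, 2004.

\bibitem{Gag21} T. Gagie. Worst-case optimal adaptive alphabetic prefix-free coding. arXiv:2109.02997, 2021.

\bibitem{GN09} T. Gagie and Y. Nekrich. Worst-case optimal adaptive prefix coding. In {\em Proc.\ WADS}, 2009.

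\bibitem{GM59} E. N. Gilbert and E. F. Moore. Variable-length binary encodings. {\em Bell System Technical Journal}, 38, 1959.

\bibitem{GILMN18} M. Golin, J. Iacono, S. Langerman, J. I. Munro and Y. Nekrich. Dynamic trees with almost-optimal access cost. In {\em Proc.\ ESA}, 2018.

\bibitem{IP12} J. Iacono and M. P\u{a}tra\c{s}cu. Using hashing to solve the dictionary problem (in external memory). arXiv:1104.2799, 2011.

\bibitem{IKR81} A. Itai, A. G. Konheim and M. Rodeh. A sparse table implementation of priority queues. In {\em Proc.\ ICALP}, 1981.

\bibitem{Pat09} M. P\u{a}tra\c{s}cu. A lower bound for succinct rank queries. arXiv:0907.1103, 2009.

\bibitem{PT14} M. P\u{a}tra\c{s}cu and M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In {\em Proc.\ FOCS}, 2014.

\bibitem{Rya80} B. Ya.\ Ryabko. Data compression by means of a ``book stack''. {\em Problems of Information Transmission}, 16(4), 1980.

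\bibitem{ST85} D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. {\em Journal of the ACM}, 32(3), 1985.

\end{thebibliography}

\end{document}
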